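# Unary Integer Linear Programming and Flag-width: Matching Bounds for Extended Formulations

Claude

*Autonomous unpublished manuscript*

## Abstract

Integer Linear Programming (ILP) in unary encoding is tractable on instances of bounded signed clique-width. We determine how far structural restrictions on the column directions can be pushed by linear programming formulations, which subsume the usual dynamic programs over decompositions.

Fix an integer matrix $A$, and consider unary instances $I$ in inequality form whose columns are integer multiples of columns of $A$. We introduce the *flag-width* $k$ of $A$. Every such instance can be solved, and a linear extended formulation of its integer hull constructed, in time $f(A)\cdot|I|^{8k+O(1)}$. Conversely, for every $A$ there are arbitrarily large such instances whose linear extended formulations all have size at least $|I|^{k/30}$. This lower bound uses no complexity assumption. Flag-width never exceeds signed clique-width, and it is at most 1 for matrices with two non-zero entries per row. For equality form we obtain an analogous characterization by branch-width, without the factor $f(A)$.

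## 1 Introduction

Integer Linear Programming (ILP) is a standard target language for hard optimization problems, and much work has gone into finding structure that makes it tractable. Known examples include bounded primal treewidth [Jansen and Kratsch, 2015], incidence treewidth [Ganian *et al.*, 2017], treedepth [Eisenbrand *et al.*, 2019] and branch-width [Cunningham and Geelen, 2007], each combined with a restriction on the numbers in the instance. Eiben *et al.* [2018] gave an algorithm that handles dense instances: it solves UNARY ILP in time $|I|^{O(k)}$ when a signed $k$-expression of the incidence graph is given.

These results give sufficient conditions. They do not say whether a particular structure of large width is really difficult, or whether a better parameter is waiting to be found. In this paper we answer this question for linear extended formulations. These are linear programs that project onto the convex hull of the solutions, and the usual dynamic programs over decompositions yield such formulations [Martin *et al.*, 1990].

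We describe a structure by an integer matrix $A$. An instance is *over* $A$ if each of its columns is an integer multiple of a column of $A$. The pattern of interactions is thus fixed, while the coefficients, the domains and the number of variables may grow. For $A=(1)$ we obtain KNAPSACK. For the node-arc matrix of a network we obtain flows shipped in indivisible lots.

Our main result is that, for every $A$, the best exponent of $|I|$ in the size of such a formulation is $\Theta(\mathrm{fw}(A))$, up to an additive constant. Here $\mathrm{fw}$ is a new parameter, the *flag-width*.

The upper bound (Theorem 1) is an algorithm with running time $f(A)\cdot|I|^{8\,\mathrm{fw}(A)+O(1)}$. It rests on the observation that an inequality with large slack only constrains the leading digits of a solution. After guessing the approximate slacks, we can replace the inequalities by nested systems of equations, one for each digit. Each guess then receives its own decomposition. The exponent can therefore be constant even when the incidence graph has no good decomposition. For example, it is constant for all systems with two variables per inequality and a bounded number of arbitrary side constraints.

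The lower bound (Theorem 3) holds for each individual matrix and loses only a constant factor in the exponent. Table 1 summarizes the results.

| Instances | Parameter $k$ | Upper bound | Lower bound, for every $A$ |
|---|---|---|---|
| Inequalities over $A$ | flag-width | $f(A)\cdot\vert I\vert^{8k+O(1)}$ ★ | $\vert I\vert^{k/30}$ ★ |
| Equations over $A$ | branch-width | $\vert I\vert^{O(k+1)}$ | $\vert I\vert^{k/30}$ ★ |
| Inequalities over $[A\ \mathrm{Id}]$ | rank-width of $A$ | $\vert I\vert^{O(k+1)}$ | $\vert I\vert^{k/30}$ ★ |

Table 1: Worst-case size of linear extended formulations for UNARY ILP. The rows follow from Theorems 1 and 3, from Theorem 8, and from Lemma 10. Bounds marked ★ are new. The others come from standard dynamic programming.

**Related Work and Technical Remarks.** Bounded treewidth yields small formulations [Bienstock and Muñoz, 2018]. Faenza *et al.* [2022] show that the exponential dependence on treewidth is needed for some 0/1 sets. Fomin *et al.* [2018] give conditional lower bounds for ILP in terms of branch-width, using matrices built for that purpose.

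Tight bounds for *every* structure are harder to obtain. The conditional bound of Marx [2010] for constraint satisfaction loses a logarithmic factor in the exponent. Aboulker *et al.* [2019] obtain tight bounds for correlation polytopes of graphs that exclude a fixed minor. Their variables are Boolean, whereas our numbers grow while $A$ stays fixed.

Letting the decomposition depend on a guess follows the idea behind submodular width [Marx, 2013]. As in that work, the running time has a factor depending on the structure, and here it cannot be polynomial (Section 4.2). Theorem 1 is therefore incomparable with the algorithm of Eiben *et al.* Earlier exact pseudo-polynomial optimization algorithms for two variables per inequality assume monotonicity [Hochbaum and Naor, 1994] or a suitable tree decomposition [McFarland, 2026].

Our lower bound adapts several known tools:

- separating a slack matrix from rectangles by a weight function, as in [Rothvoss, 2017];
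- using parity contradictions to obtain hard slack matrices [Göös *et al.*, 2018];
- splitting rectangles into pseudorandom pieces [Göös *et al.*, 2016; Kothari *et al.*, 2017];
- pseudo-distributions for linear equations [Grigoriev, 2001; Schoenebeck, 2008].

The new step is to apply them to an arbitrary linear code and its dual, with a tangle defining the weight function. This avoids embedding a grid or an expander into the structure. We prove no lower bound against arbitrary algorithms.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the maximum norm. Throughout, $A$ is an integer $m\times n$ matrix with rows $a_1,\dots,a_m$ and column set $E=[n]$. The submatrix with rows $S$ and columns $X$ is $A[S,X]$, and $A_S=A[S,E]$. Let $N\ge1$ be the least positive integer that bounds the $\ell_1$-norm of every row.

### 2.1 Integer Linear Programming

An instance $I$ of UNARY ILP asks to maximize a linear function over the integer vectors $y$ with $By\le b$, where each variable has a finite interval as its domain. In *equality form* the constraints are $By=b$. The size $|I|$ is the sum of $1+|t|$ over all integers $t$ in the description.

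If $I$ is over $A$, we write the column of each variable as a multiple of one column $e$ of $A$, using the multiplier 0 for zero columns. Let $x_e$ be the sum of the variables assigned to $e$, weighted by their multipliers. We call $x$ the *aggregate* of $y$. Then $By=Ax$ and $\|x\|\le|I|^2$.

### 2.2 Extended Formulations

An *extended formulation* of a polytope $Q$ is a system of linear equations and inequalities whose solution set has $Q$ as an affine image. Its size is the number of inequalities, and $\mathrm{xc}(Q)$ is the least possible size. Passing to a face or an affine image does not increase $\mathrm{xc}$. The *integer hull* of $I$ is the convex hull of its solutions, and we write $\mathrm{xc}(I)$ for its value of $\mathrm{xc}$.

**Fact 1** [Yannakakis, 1991]. *Consider a matrix whose entries are obtained by evaluating affine functions, all non-negative on $Q$, at points of $Q$. It is a sum of at most $\mathrm{xc}(Q)+1$ non-negative matrices of rank one.*

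A *scheme* is a rooted tree whose leaves are the variables and whose nodes have at most two children. Each node has finite sets of *records* and *transitions*. A transition at a leaf consists of a value and a record. A transition at an inner node consists of a record for the node and one for each child. A *run* chooses one transition at every node, so that each parent and child agree on the record of the child. The run *accepts* the assignment at its leaves.

**Fact 2** [Martin *et al.*, 1990]. *Let $Y$ be the set of assignments accepted by some member of a family of schemes with $t$ transitions in total. Then $\mathrm{xc}(\mathrm{conv}\,Y)\le t$.*

The formulation gives each transition a non-negative weight, gives all root transitions together weight 1, and conserves weight at each non-root record. Sampling from the root downwards shows that every such weighting is a mixture of runs. An optimal assignment in $Y$ is found by one leaf-to-root pass through each scheme.

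### 2.3 Flag-width

A *decomposition* of $E$ is a rooted binary tree with leaf set $E$. We identify a node with the set of leaves below it. The *branch-width* $\mathrm{bw}(\lambda)$ of a symmetric function $\lambda$ on subsets of $E$ is the minimum, over all decompositions, of the largest value of $\lambda$ at a node.

For a row set $S$, let
$$\lambda_S(X)=\operatorname{rk}A[S,X]+\operatorname{rk}A[S,E\setminus X]-\operatorname{rk}A_S .$$
This is the dimension of the intersection of the column spaces of $A[S,X]$ and $A[S,E\setminus X]$. We put $\mathrm{bw}(A)=\mathrm{bw}(\lambda_{[m]})$. (Matroid theory usually adds 1.)

A *flag* $\mathcal S$ is a sequence $S_0\subseteq\dots\subseteq S_{d-1}$ of row sets, with repetitions allowed. The *flag-width* of $A$ is
$$\mathrm{fw}(A)=\sup_{\mathcal S}\ \mathrm{bw}(\lambda_{\mathcal S}),\qquad\text{where }\lambda_{\mathcal S}=\frac1d\sum_{j<d}\lambda_{S_j}.$$
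Different flags may use different decompositions.

Large branch-width is certified by a *tangle*, which is the family $\mathcal T$ below.

**Fact 3** [Robertson and Seymour, 1991; Geelen *et al.*, 2006]. *Let $\lambda$ be integer-valued, symmetric and submodular, with $\lambda(\emptyset)=0$. Suppose that $\lambda(\{e\})<k=\mathrm{bw}(\lambda)$ for all $e$. Then there is a family $\mathcal T$ of subsets of $E$ such that:*

1. *if $\lambda(X)<k$, then $X$ or $E\setminus X$ belongs to $\mathcal T$;*
2. *no three members of $\mathcal T$, distinct or not, cover $E$;*
3. *no set $E\setminus\{e\}$ belongs to $\mathcal T$.*

## 3 ILP over Matrices of Bounded Flag-width

We first present the algorithm and then the matching lower bound.

**Theorem 1.** *There is an algorithm which, given $A$ and an instance $I$ of* UNARY ILP *over $A$, solves $I$ and constructs an extended formulation of its integer hull. It runs in time $f(A)\cdot|I|^{8\,\mathrm{fw}(A)+O(1)}$ for a computable function $f$.*

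### 3.1 Towards a Proof of Theorem 1

We will need to round approximate solutions of $A_Sv=0$ to exact ones.

**Observation 1.** *There is an integer $\gamma\ge1$, computable from $A$, with the following property. Whenever $\tau>0$ and $\|A_Sv\|\le\tau$, some integer vector $w\in\ker A_S$ satisfies $\|v-\tau w\|\le\gamma\tau$.*

Indeed, the distance from $v/\tau$ to $\ker A_S$ is bounded by the norm of a pseudoinverse of $A_S$. We then round the coordinates of a nearest point in a basis of $\ker A_S$ consisting of integer vectors. There are only finitely many $S$.

Let $\beta=4\gamma N+1$, and let $d$ be the least integer with $\beta^d>2N|I|^2$. Let $Z$ be the set of integer vectors $x$ with $Ax\le b$ and $\|x\|\le|I|^2$. For $x\in Z$, each slack $\sigma_i=b_i-a_ix$ lies in $[0,\beta^d)$.

Put $\ell_i=0$ if $\sigma_i<\beta^2$. Otherwise define $\ell_i$ by $\beta^{\ell_i+1}\le\sigma_i<\beta^{\ell_i+2}$. The *pattern* of $x$ is the list of pairs $(\ell_i,\lfloor\sigma_i/\beta^{\ell_i}\rfloor)$ for $i\in[m]$. It stores the magnitude and the two leading digits of every slack, so there are at most $(d\beta^2)^m$ patterns.

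A pattern determines the flag $S_j=\{i:\ell_i\le j\}$, for $0\le j<d$. A *digit sequence* for this flag consists of integer vectors $g_0,\dots,g_{d-1}$ with
$$A_{S_j}g_j=0\qquad\text{and}\qquad\|g_j\|\le2\gamma\beta .$$

**Lemma 2.** *Let $x^\circ\in Z$, and consider the flag of its pattern.*

1. *Every $x\in Z$ with the same pattern equals $x^\circ+\sum_j\beta^jg_j$ for some digit sequence.*
2. *Every vector $x=x^\circ+\sum_j\beta^jg_j$ given by a digit sequence satisfies $Ax\le b$.*

*Proof.* Let $v=x-x^\circ$. Equal patterns give $|a_iv|<\beta^{\ell_i}$ for all $i$. Hence $A_{S_0}v=0$, and $\|A_{S_j}v\|\le\beta^j$ for all $j$.

Set $w_0=v$ and $w_d=0$. For $0<j<d$, obtain $w_j\in\ker A_{S_j}$ from Observation 1 with $\tau=\beta^j$. Then $\|v-\beta^jw_j\|\le\gamma\beta^j$ for all $0\le j\le d$. Put $g_j=w_j-\beta w_{j+1}$. This vector lies in $\ker A_{S_j}$ because the row sets are nested, and its norm is at most $\gamma+\gamma\beta$. The sum $\sum_j\beta^jg_j$ telescopes to $v$, which proves the first claim.

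For the second claim, note that $a_ig_j=0$ for $j\ge\ell_i$. If $\ell_i=0$, then $a_ix=a_ix^\circ$. Otherwise
$$|a_i(x-x^\circ)|\le2\gamma\beta N\sum_{j<\ell_i}\beta^j\le4\gamma N\beta^{\ell_i}<\beta^{\ell_i+1}\le b_i-a_ix^\circ .\qquad\square$$

*Proof of Theorem 1.* The vectors with a given pattern are the integer points of a polytope in dimension $n$. For each pattern we use the algorithm of Lenstra [1983] to find such a vector $x^\circ$, and we discard the pattern if there is none. We find an optimal decomposition for its flag by exhaustive search.

We now build a scheme that accepts exactly the assignments whose aggregate is $x^\circ+\sum_j\beta^jg_j$ for some digit sequence. A record at a node $X$ is a tuple $(r_0,\dots,r_{d-1})$ of integer vectors of norm at most $2\gamma\beta N$. Each $r_j$ must lie in the column spaces of both $A[S_j,X]$ and $A[S_j,E\setminus X]$. It represents the contribution of $X$ to $A_{S_j}g_j$.

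**If $X$ is an inner node:** We allow all transitions in which the record is the sum of the two records of the children.

**If $X=\{e\}$:** Below $X$ we attach a chain that adds up the weighted variables assigned to $e$, with partial sums as records. If there are no such variables, we use a dummy with domain $\{0\}$. The top record of the chain is $x_e$. Consider any integers $g_{0,e},\dots,g_{d-1,e}$ of absolute value at most $2\gamma\beta$. We allow the transition from $x_e=x^\circ_e+\sum_j\beta^jg_{j,e}$ to $(A[S_j,\{e\}]\,g_{j,e})_j$, provided both are records.

The only record at the root is zero, so every run gives a digit sequence. Conversely, the contributions of a digit sequence form a record at every node. By Lemma 2, the schemes together accept exactly the solutions of $I$. Fact 2 now gives the formulation and an optimal solution.

**Running time:** The vector $r_j$ is determined by $\lambda_{S_j}(X)$ of its coordinates, and each has at most $4\gamma\beta N+1\le\beta^2$ values. So a node of the decomposition has at most $\beta^{2d\,\mathrm{fw}(A)}$ records. A scheme therefore has at most $n(\beta^{4d\,\mathrm{fw}(A)}+\beta^{2d}+|I|^{O(1)})$ transitions. The bound follows from $\beta^d\le2\beta N|I|^2$ and $d^m\le m!\,\beta^d$. $\square$

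Costs are attached to transitions at the leaves. The algorithm therefore also optimizes any sum of functions of single variables, given by tables.

### 3.2 Lower Bounds

**Theorem 3.** *For every integer matrix $A$ there are arbitrarily large instances $I$ of* UNARY ILP *over $A$, with all domains equal to $\{0,1\}$, such that $\mathrm{xc}(I)\ge|I|^{\mathrm{fw}(A)/30}$.*

We derive this from a statement about codes. Let $\mathbb F$ be a field of prime order $p$. A *code* is a subspace $C$ of $(\mathbb F^d)^E$, so a codeword $u$ has $n$ blocks $u_e\in\mathbb F^d$. Let $C_X$ consist of the codewords that vanish outside $X$. The function
$$\lambda_C(X)=\dim C-\dim C_X-\dim C_{E\setminus X}$$
is symmetric and submodular.

A word of the code $C^s$ consists of $s$ words of $C$, concatenated block by block. We represent a codeword $u$ by a 0/1 vector that has a coordinate for each position $e$ and each possible block $a$, equal to 1 exactly when $u_e=a$. Let $Q(C)$ be the convex hull of these vectors.

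**Lemma 4.** *Let $C$ be a code with $\mathrm{bw}(\lambda_C)=k\ge1$. There is $\varepsilon>0$ such that $\mathrm{xc}(Q(C^s))\ge\varepsilon p^{ks/8}$ for all sufficiently large $s$.*

We prove Lemma 4 in Section 3.3. To use it, we make inequalities tight by passing to faces. Eiben *et al.* [2018, Lemma 8] use the objective function for the same purpose.

*Proof of Theorem 3.* We may assume that $\mathrm{fw}(A)>0$. We may also delete zero columns, since they affect no $\lambda_S$. Choose a flag $\mathcal S$, of length $d$, with $w=\mathrm{bw}(\lambda_{\mathcal S})\ge0.9\,\mathrm{fw}(A)$.

**The code.** Choose a prime $p$ larger than the absolute value of every subdeterminant of $A$. In this proof we put $\beta=2N\gamma p+1$, and we take $p$ so large that $\beta\le p^{1.1}$. Let $C$ be the direct sum, over the members $S$ of the flag, of the kernels of $A_S$ over $\mathbb F$. Ranks over $\mathbb F$ and $\mathbb Q$ agree, so $\lambda_C=d\lambda_{\mathcal S}$.

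Repeat each member of the flag $s$ times. This gives a flag $S_0\subseteq\dots\subseteq S_{D-1}$ with $D=ds$, whose code is $C^s$. By Lemma 4, $\mathrm{xc}(Q(C^s))\ge\varepsilon p^{Dw/8}$ for large $s$.

Every vector in the kernel of $A_S$ over $\mathbb F$ lifts to an integer vector in $\ker A_S$. Indeed, a basis of the lattice $\mathbb Z^n\cap\ker A_S$ extends to a basis of $\mathbb Z^n$. It therefore stays independent modulo $p$, and it has the right number of elements. Observation 1 with $\tau=p$ lets us choose the lift with norm at most $\gamma p$.

**The instance.** Choose an integer vector $\omega$ without zero entries in the row space of $A$, and put
$$\mu_e=(2^n+2^{e-1})\prod_{e'\ne e}\omega_{e'},\qquad\Lambda=2N\beta^{2D}.$$
For each $e\in E$ and each integer vector $h\in[-\gamma p,\gamma p]^D$, create a 0/1 variable $y_{e,h}$. Its column is column $e$ of $A$ multiplied by $\Lambda\mu_e+\sum_{j<D}\beta^jh_j$.

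Let $\ell_i$ be the number of indices $j$ with $i\notin S_j$, and set
$$b_i=\Lambda\,a_i\mu+(\beta^{\ell_i}-1)/2 .$$
The objective is zero. There are at most $\beta^D$ variables for each $e$, so $|I|=O(\beta^{3D})=O(p^{3.3D})$ as $s$ grows.

**The first face.** Let $\nu_e=\sum_hy_{e,h}$. The terms $\sum_j\beta^jh_j$ contribute at most $\Lambda/4$ in absolute value to any row. Also $(\beta^{\ell_i}-1)/2\le\Lambda/4$. By integrality, every solution satisfies
$$\sum_ea_{ie}\mu_e(\nu_e-1)\le0\qquad\text{for all }i.$$
Let $\Phi_1$ be the face of the integer hull on which all these inequalities are tight. Since $\omega$ lies in the row space, every solution in $\Phi_1$ satisfies
$$\sum_e(2^n+2^{e-1})\nu_e=(n+1)2^n-1 .$$
This implies $\sum_e\nu_e\le n$. It also implies that $\sum_e\nu_e2^{e-1}$ has at least $n$ ones in binary. A sum of at most $n$ powers of two has $n$ ones only if it consists of $n$ distinct powers. So $\nu_e=1$ for all $e$.

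**The second face.** A solution in $\Phi_1$ thus selects one vector $h$ for each $e$. Let $g_j\in\mathbb Z^E$ collect the $j$-th entries of the selected vectors. It depends linearly on $y$, and $|a_ig_j|\le(\beta-1)/2$.

For any such selection, row $i$ reads $\sum_j\beta^ja_ig_j\le(\beta^{\ell_i}-1)/2$. The terms with $j<\ell_i$ sum to at most $(\beta^{\ell_i}-1)/2$ in absolute value. Hence the row is satisfied exactly when
$$t_i:=\sum_{j\ge\ell_i}\beta^{j-\ell_i}a_ig_j\le0 .$$
Moreover, $t_i=0$ exactly when $a_ig_j=0$ for all $j\ge\ell_i$.

Let $\Phi_2$ be the face of $\Phi_1$ on which all $t_i$ vanish. Its vertices are precisely the selections with $A_{S_j}g_j=0$ for all $j$. For each $e$, add up the variables $y_{e,h}$ within each residue class of $h$ modulo $p$. By the lifting property, this maps $\Phi_2$ onto $Q(C^s)$.

It follows that $\mathrm{xc}(I)\ge\varepsilon p^{0.1125\,D\,\mathrm{fw}(A)}$, while $|I|^{\mathrm{fw}(A)/30}=O(p^{0.11\,D\,\mathrm{fw}(A)})$. The theorem follows for large $s$. $\square$

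### 3.3 Towards a Proof of Lemma 4

Write $\lambda=\lambda_C$. If $\lambda(\{e\})\ge k$ for some $e$, then block $e$ takes at least $p^{ks}$ values in $C^s$. So $Q(C^s)$ projects onto a simplex with at least $p^{ks}$ vertices, and the lemma holds. We may therefore assume that Fact 3 applies, and we fix a tangle $\mathcal T$.

We will construct a matrix $M$ as in Fact 1, together with a weight function $W$. The weight correlates negatively with $M$, but it is almost non-negative on every rectangle.

For $\alpha\in\mathbb F^E$, let the *rank* $\rho(\alpha)$ be the rank of the bilinear form $\sum_e\alpha_e\langle u_e,v_e\rangle$ on $C\times C^\perp$. It is subadditive and invariant under non-zero scaling. Call $\alpha$ *light* if $\rho(\alpha)<k$ and $\operatorname{supp}\alpha\in\mathcal T$.

**Lemma 5.** *All multiples of unit vectors are light, and the all-ones vector $\mathbf 1$ is not. If $\alpha,\alpha'$ are light and $\rho(\alpha+\alpha')<k$, then $\alpha+\alpha'$ is light.*

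*Proof.* Let $\alpha$ be arbitrary with support $X$, and write $\alpha u=(\alpha_eu_e)_e$. The left kernel of the form is $K=\{u\in C:\alpha u\in C\}$. The map $u\mapsto\alpha u$ sends $K$ into $C_X$, and its kernel lies in $C_{E\setminus X}$. Hence
$$\rho(\alpha)=\dim C-\dim K\ge\lambda(\operatorname{supp}\alpha).$$
For 0/1 vectors equality holds, because then $K=C_X\oplus C_{E\setminus X}$.

Multiples of unit vectors therefore have rank below $k$. Their supports lie in $\mathcal T$, since neither $E$ nor any $E\setminus\{e\}$ does. As $E\notin\mathcal T$, the vector $\mathbf 1$ is not light.

Finally, the support $Y$ of $\alpha+\alpha'$ satisfies $\lambda(Y)<k$. The sets $E\setminus Y$, $\operatorname{supp}\alpha$ and $\operatorname{supp}\alpha'$ cover $E$, so $Y\in\mathcal T$. $\square$

Consequently, if all vectors of a subspace have rank below $k$, then its light vectors form a subspace. In particular, the light vectors of rank zero form a subspace $\Gamma_0$, and $\mathbf 1\notin\Gamma_0$. Choose $\theta\in\mathbb F^E$ orthogonal to $\Gamma_0$ with $\mathbf 1\cdot\theta=1$.

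Let $U=C^s$ and $V=(C^\perp)^s$. For $(u,v)\in U\times V$, define $\zeta=\zeta(u,v)\in\mathbb F^E$ by $\zeta_e=\langle u_e,v_e\rangle$. With $\chi(t)=\exp(2\pi\mathrm{i}t/p)$, put
$$M(u,v)=n-1-|\{e:\zeta_e=\theta_e\}|,\qquad W(u,v)=\sum_{\alpha\text{ light}}\chi\big(\alpha\cdot(\zeta-\theta)\big).$$
Since $\mathbf 1\cdot\zeta=0$, we have $\zeta\ne\theta$, and so $0\le M\le n$. For fixed $v$, the entry $M(u,v)$ is an affine function of the 0/1 vector of $u$. Thus Fact 1 applies to $M$ and $Q(C^s)$.

The function $W$ is real because the light vectors are closed under negation, and $|W|\le p^n$. Expectations below are over uniform $(u,v)$.

**Lemma 6.** *For all sufficiently large $s$, we have $\mathbb E[WM]\le-1/2$.*

*Proof.* The form $\alpha\cdot\zeta$ has rank $s\rho(\alpha)$ on $U\times V$. Therefore
$$\mathbb E\,\chi\big(\alpha\cdot(\zeta-\theta)\big)=\chi(-\alpha\cdot\theta)\,p^{-s\rho(\alpha)} .$$
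Let $\delta$ be a multiple of a unit vector, and expand $\mathbb E[W\chi(\delta\cdot(\zeta-\theta))]$. As $s\to\infty$, only the light $\alpha$ with $\rho(\alpha+\delta)=0$ contribute. By Lemma 5, these are exactly the elements of $\Gamma_0-\delta$. Each contributes 1, so the limit is $|\Gamma_0|$.

Taking $\delta=0$ gives $\mathbb E[W]\to|\Gamma_0|$. Averaging over the $p$ multiples of the $e$-th unit vector gives $\mathbb E[W\cdot1_{\zeta_e=\theta_e}]\to|\Gamma_0|$. Hence $\mathbb E[WM]\to(n-1)|\Gamma_0|-n|\Gamma_0|\le-1$. $\square$

Fix an integer $t_0$ with $p^{n-t_0/4}\le1/(4n)$. Let $q=(ks-nt_0)/2$, which is positive for large $s$.

**Lemma 7.** *Every rectangle $R=R_1\times R_2\subseteq U\times V$ satisfies*
$$\mathbb E[W1_R]\ge-\frac{\mathbb E[1_R]}{4n}-2p^{n-q/4}.$$

*Proof.* Call a non-empty subset $G$ of an affine space $U'$ *spread in $U'$* if, for every $t$, each affine subspace of codimension $t$ in $U'$ contains at most a fraction $p^{-3t/4}$ of $G$.

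We first partition $R_1$. Suppose that the remaining set $R'$ has density at least $p^{-q/4}$ in $U$. Choose an affine subspace $U'$ that maximizes $|R'\cap U'|\,p^{3\operatorname{codim}(U')/4}$. By maximality, $R'\cap U'$ is spread in $U'$. Comparing $U'$ with $U$ gives $|U|\,p^{-\operatorname{codim}(U')/4}\ge|R'|$, so $\operatorname{codim}U'\le q$. Remove this piece and repeat.

Partition $R_2$ in the same way. The pairs that involve a leftover element have density at most $2p^{-q/4}$, which accounts for the last term in the lemma. It remains to show that $W$ has average at least $-1/(4n)$ on each product $G\times H$ of pieces. Let $G$ and $H$ be spread in $U'$ and $V'$, respectively.

Let $t(\alpha)$ be the rank of the form $\alpha\cdot\zeta$ on the direction spaces of $U'$ and $V'$. On $U'\times V'$ we can write
$$\alpha\cdot(\zeta-\theta)=\langle\varphi(u),\psi(v)\rangle+\varphi_0(u)+\psi_0(v),$$
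where $\varphi,\psi$ are affine maps onto $\mathbb F^{t(\alpha)}$ and $\varphi_0,\psi_0$ are scalar functions. The average of $\chi(\alpha\cdot(\zeta-\theta))$ on $G\times H$ then equals
$$\sum_{z,z'}F(z)F'(z')\chi(\langle z,z'\rangle).$$
Here $F(z)$ is the average of $\chi(\varphi_0(u))1_{\varphi(u)=z}$ over $G$, and $F'$ is defined likewise over $H$.

We have $\sum_z|F(z)|\le1$, and spreadness gives $|F(z)|\le p^{-3t(\alpha)/4}$. So $F$, and likewise $F'$, has Euclidean norm at most $p^{-3t(\alpha)/8}$. The matrix $(\chi(\langle z,z'\rangle))$ has operator norm $p^{t(\alpha)/2}$. As in [Chor and Goldreich, 1988], the average therefore has absolute value at most $p^{-t(\alpha)/4}$.

Let $\Gamma$ be the span of all $\alpha$ with $t(\alpha)<t_0$. Each $\alpha\in\Gamma$ is a combination of at most $n$ of these, so
$$s\rho(\alpha)\le t(\alpha)+2q<nt_0+2q=ks .$$
By Lemma 5, the light vectors in $\Gamma$ form a subspace. Their contribution to $W$ is the sum of a character over a group, which is non-negative at every point. Each other light vector contributes at most $p^{-t_0/4}$ in absolute value to the average. So the average of $W$ is at least $-p^{n-t_0/4}\ge-1/(4n)$. $\square$

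*Proof of Lemma 4.* Let $r=\mathrm{xc}(Q(C^s))+1$. By Fact 1, $M$ is a sum of at most $r$ products $\xi(u)\eta(v)$ of non-negative functions. Each product is at most $n$, so we may rescale to have $\xi\le1$ and $\eta\le n$. Then
$$\xi(u)\eta(v)=\int_0^1\!\!\int_0^n1_{\xi(u)>\sigma}\,1_{\eta(v)>\tau}\,d\tau\,d\sigma .$$
Apply Lemma 7 inside each integral and add up. With Lemma 6 and $\mathbb E[M]\le n$, we obtain
$$-\tfrac12\ge\mathbb E[WM]\ge-\tfrac14-2nr\,p^{n-q/4}.$$
Hence $r\ge p^{q/4-n}/(8n)$. This is $p^{ks/8}$ times a positive constant independent of $s$. $\square$

## 4 Results for Specific Classes of ILPs

### 4.1 ILPs in Equality Form

Equations have no slack, so only the flag consisting of all rows matters.

**Theorem 8.** *Every unary instance $I$ in equality form over $A$ satisfies $\mathrm{xc}(I)\le|I|^{O(\mathrm{bw}(A)+1)}$. For every $A$, there are arbitrarily large such instances with $\mathrm{xc}(I)\ge|I|^{\mathrm{bw}(A)/30}$.*

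*Proof.* The upper bound follows the dynamic program of Cunningham and Geelen [2007]. Delete the columns of $A$ that $I$ does not use, which does not increase branch-width. Take an optimal decomposition.

A record at $X$ is an integer vector $r$ in the span of the columns in $X$ such that $\|r\|\le|I|^2$ and $b-r$ lies in the span of the other columns. These vectors lie in an affine space of dimension $\lambda_{[m]}(X)$, so there are at most $(2|I|^2+1)^{\mathrm{bw}(A)}$ of them. Add records at inner nodes, attach chains at the leaves as before, and apply Fact 2.

For the lower bound, run the proof of Theorem 3 with the one-term flag $[m]$. All $\ell_i$ are then zero, and $\Phi_2$ is exactly the face on which $By=b$. $\square$

For example, let $A$ be the node-arc matrix of an orientation of a simple graph $G$ that contains a cycle. Then $\mathrm{bw}(A)+1$ is the branch-width of $G$ [Hicks and McMurray, 2007]. So for every such network, flows in indivisible lots have exponent proportional to the treewidth of $G$.

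Theorems 1, 3 and 8 classify arbitrary classes of matrices.

**Corollary 9.** *Let $\mathcal A$ be a class of integer matrices, and consider unary instances $I$ over matrices $A\in\mathcal A$.*

1. *In inequality form, there are a function $f$ and a constant $c$ with $\mathrm{xc}(I)\le f(A)|I|^c$ for all such instances if and only if $\mathcal A$ has bounded flag-width.*
2. *In equality form, $\mathrm{xc}(I)$ is bounded by a polynomial in $|I|$ if and only if $\mathcal A$ has bounded branch-width.*

### 4.2 Clique-width and Two-Variable Inequalities

We now compare flag-width with signed clique-width $\mathrm{scw}(A)$ [Eiben *et al.*, 2018]. We only need one property of a signed $k$-expression. It decomposes the set of rows and columns so that the members of each node fall into at most $k$ classes. Members of one class have the same neighbours outside the node in the incidence graph, with the same coefficients.

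The *rank-width* $\mathrm{rw}(A)$ is the rational analogue of the parameter of Oum and Seymour [2006]. It is the branch-width of the following function on sets of rows $T$ and columns $X$:
$$\kappa(T,X)=\operatorname{rk}A[[m]\setminus T,X]+\operatorname{rk}A[T,E\setminus X].$$

**Lemma 10.** *Every integer matrix $A$ satisfies $\mathrm{fw}(A)\le\mathrm{rw}(A)\le\mathrm{scw}(A)$. Moreover, $\mathrm{fw}([A\ \mathrm{Id}])=\mathrm{bw}([A\ \mathrm{Id}])=\mathrm{rw}(A)$.*

*Proof.* Consider a vector in the column spaces of both $A[S,X]$ and $A[S,E\setminus X]$. Its part outside $T$ lies in the column space of $A[S\setminus T,X]$. Its part inside $T$ lies in that of $A[S\cap T,E\setminus X]$. Thus $\lambda_S(X)\le\kappa(T,X)$ for all $S$ and $T$. Restricting an optimal decomposition for $\kappa$ to the columns gives the first inequality.

At a node of a signed $k$-expression, each class adds at most 1 to $\kappa$. This includes a class containing both a row and a column, which has no outside neighbours because the graph is bipartite. The second inequality follows.

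In $[A\ \mathrm{Id}]$, identify the unit columns with the rows. The same argument gives $\lambda_S(X\cup T)\le\kappa(T,X)$. For $S=[m]$ equality holds, since the two sides of the partition have ranks $|T|+\operatorname{rk}A[[m]\setminus T,X]$ and $m-|T|+\operatorname{rk}A[T,E\setminus X]$. $\square$

Slack variables turn an instance over $[A\ \mathrm{Id}]$ into one in equality form, of polynomial size and over the same matrix. This gives the last row of Table 1. Once every constraint may have private variables, rank-width is therefore the right parameter. Without them, flag-width can be far smaller.

**Lemma 11.** *If all but $r$ rows of $A$ have at most two non-zero entries, then $\mathrm{fw}(A)\le r+1$.*

*Proof.* Adding a row increases any $\lambda_S(X)$ by at most 1, so assume $r=0$. View the rows in $S$ with two non-zero entries as edges on $E$. On each component, a vector of $\ker A_S$ is determined by one coordinate. Hence $\lambda_S(X)$ is at most the number of components that meet both $X$ and $E\setminus X$.

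Any two components arising from the members of a flag are nested or disjoint. So some decomposition has all of them as nodes. Each node of this decomposition splits at most one component for each member of the flag. $\square$

Lemma 11 covers the edge-vertex matrices of all graphs, and these have unbounded clique-width. They express INDEPENDENT SET, whose polytopes have no polynomial-size formulations in general [Fiorini *et al.*, 2015]. So the factor $f(A)$ in Theorem 1 cannot be polynomial, even at flag-width 1.

## 5 Concluding Remarks

For every integer matrix $A$, we have determined the exponent of the smallest linear formulations of unary ILPs over $A$, up to constants. It is governed by branch-width for equations and by flag-width for inequalities. The two differ because the slacks of a solution order the inequalities, and a decomposition only has to suit one order at a time.

We leave three questions open. Does an exponent linear in flag-width remain necessary for arbitrary algorithms, under a standard hypothesis? Does it remain necessary for semidefinite formulations? Is $\mathrm{fw}(A)$ bounded by a function of $\max_S\mathrm{bw}(A_S)$?

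## References

[Aboulker *et al.*, 2019] P. Aboulker, S. Fiorini, T. Huynh, M. Macchia, and J. Seif. Extension complexity of the correlation polytope. *Oper. Res. Lett.*, 47(1), 2019.

[Bienstock and Muñoz, 2018] D. Bienstock and G. Muñoz. LP formulations for polynomial optimization problems. *SIAM J. Optim.*, 28(2), 2018.

[Chor and Goldreich, 1988] B. Chor and O. Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. *SIAM J. Comput.*, 17(2), 1988.

[Cunningham and Geelen, 2007] W. H. Cunningham and J. Geelen. On integer programming and the branch-width of the constraint matrix. In *Proc. IPCO*, 2007.

[Eiben *et al.*, 2018] E. Eiben, R. Ganian, D. Knop, and S. Ordyniak. Unary integer linear programming with structural restrictions. In *Proc. IJCAI*, 2018.

[Eisenbrand *et al.*, 2019] F. Eisenbrand, C. Hunkenschröder, K.-M. Klein, M. Koutecký, A. Levin, and S. Onn. An algorithmic theory of integer programming. arXiv:1904.01361, 2019.

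[Faenza *et al.*, 2022] Y. Faenza, G. Muñoz, and S. Pokutta. New limits of treewidth-based tractability in optimization. *Math. Program.*, 191, 2022.

[Fiorini *et al.*, 2015] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *J. ACM*, 62(2), 2015.

[Fomin *et al.*, 2018] F. V. Fomin, F. Panolan, M. S. Ramanujan, and S. Saurabh. On the optimality of pseudo-polynomial algorithms for integer programming. In *Proc. ESA*, 2018.

[Ganian *et al.*, 2017] R. Ganian, S. Ordyniak, and M. S. Ramanujan. Going beyond primal treewidth for (M)ILP. In *Proc. AAAI*, 2017.

[Geelen *et al.*, 2006] J. Geelen, B. Gerards, N. Robertson, and G. Whittle. Obstructions to branch-decomposition of matroids. *J. Comb. Theory, Ser. B*, 96(4), 2006.

[Göös *et al.*, 2016] M. Göös, S. Lovett, R. Meka, T. Watson, and D. Zuckerman. Rectangles are nonnegative juntas. *SIAM J. Comput.*, 45(5), 2016.

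[Göös *et al.*, 2018] M. Göös, R. Jain, and T. Watson. Extension complexity of independent set polytopes. *SIAM J. Comput.*, 47(1), 2018.

[Grigoriev, 2001] D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theor. Comput. Sci.*, 259, 2001.

[Hicks and McMurray, 2007] I. V. Hicks and N. B. McMurray. The branchwidth of graphs and their cycle matroids. *J. Comb. Theory, Ser. B*, 97(5), 2007.

[Hochbaum and Naor, 1994] D. S. Hochbaum and J. Naor. Simple and fast algorithms for linear and integer programs with two variables per inequality. *SIAM J. Comput.*, 23(6), 1994.

[Jansen and Kratsch, 2015] B. M. P. Jansen and S. Kratsch. A structural approach to kernels for ILPs: Treewidth and total unimodularity. In *Proc. ESA*, 2015.

[Kothari *et al.*, 2017] P. K. Kothari, R. Meka, and P. Raghavendra. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. In *Proc. STOC*, 2017.

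[Lenstra, 1983] H. W. Lenstra. Integer programming with a fixed number of variables. *Math. Oper. Res.*, 8(4), 1983.

[Martin *et al.*, 1990] R. K. Martin, R. L. Rardin, and B. A. Campbell. Polyhedral characterization of discrete dynamic programming. *Oper. Res.*, 38(1), 1990.

[Marx, 2010] D. Marx. Can you beat treewidth? *Theory Comput.*, 6, 2010.

[Marx, 2013] D. Marx. Tractable hypergraph properties for constraint satisfaction and conjunctive queries. *J. ACM*, 60(6), 2013.

[McFarland, 2026] C. McFarland. Totally Δ-modular tree decompositions of graphic matrices for integer programming. arXiv:2602.01499, 2026.

[Oum and Seymour, 2006] S. Oum and P. D. Seymour. Approximating clique-width and branch-width. *J. Comb. Theory, Ser. B*, 96(4), 2006.

[Robertson and Seymour, 1991] N. Robertson and P. D. Seymour. Graph minors. X. Obstructions to tree-decomposition. *J. Comb. Theory, Ser. B*, 52(2), 1991.

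[Rothvoss, 2017] T. Rothvoss. The matching polytope has exponential extension complexity. *J. ACM*, 64(6), 2017.

[Schoenebeck, 2008] G. Schoenebeck. Linear level Lasserre lower bounds for certain k-CSPs. In *Proc. FOCS*, 2008.

[Yannakakis, 1991] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. Syst. Sci.*, 43(3), 1991.
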